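# Learning Nonlinearly Parametrized Decision Regions Without Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give an elementary convergence proof for the online algorithm of Blackmore, Williamson and Mareels for learning nonlinearly parametrized decision regions. The proof sums a perceptron-style distance estimate over a block of samples and then uses compactness. It needs no differential equation, averaging theorem or persistence of excitation. The original theorem is vacuous if read literally and false under its natural reading, so we prove it with three corrections. Examples show that none of the three can be omitted.

**Keywords:** Online learning; decision region; perceptron; Moreau envelope; constant stepsize.

**AMS Subject Classification:** 68T05

## 1 Introduction

The perceptron rule extends naturally to classifiers $\operatorname{sgn} f(a,x)$ which depend nonlinearly on the parameter $a$. Blackmore, Williamson and Mareels [3] studied such an extension, with a stepsize $\mu$ and a sigmoid of width $\varepsilon$. Their main result (theorem 6.3 of [3]) asserts that the algorithm learns the true region if the samples are persistently exciting and a cost function $J_\varepsilon$ has only one critical point. The argument passes through an auxiliary recursion and four differential equations. It uses Kreisselmeier's lemma, an infinite-horizon averaging theorem, a quantitative Poincaré–Lyapunov theorem and a converse Lyapunov construction. Blackmore's thesis [2] also approaches the algorithm by averaging, and we know of no simpler treatment.

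The ideas used here come from optimization. Expanding the squared distance to a comparison point goes back at least to Novikoff [11], and summing such estimates over a block is standard for incremental methods [10]. Davis and Drusvyatskiy [5] showed that the Moreau envelope [9] serves as a Lyapunov function for subgradient methods on weakly convex costs. Theirs is the closest earlier argument: our lemma 6.2 is a deterministic block version of the computation proving their theorem 2.1. Li, Zhu, So and Lee [8] adapted it to cyclic finite sums, and Alacaoglu and Lyu [1] to dependent random data, in order to bound the time needed to find a nearly stationary point. Josz and Lai [6] and Bolte, Le, Moulines and Pauwels [4] show that constant-step iterates eventually remain near the critical set. They treat tame or semialgebraic costs, by way of differential inclusions.

The theorem of [3] cannot be proved as printed, except vacuously. Our version differs from it in three respects.

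- The critical point condition is imposed on the limiting cost $J_0$.
- The width $\varepsilon$ tends to zero along with $\mu$, at any relative rate.
- The time averages defining the cost converge uniformly in the starting time. The proof in [3] also relies on uniformity of this kind.

The statement becomes false if any one of these changes is withdrawn. The algorithm, the class of parametrizations, the freedom in the initial estimate and the definition of learning are those of [3]. In other respects we obtain more. Persistence of excitation is not assumed, a prescribed accuracy is reached in $O(1/\mu)$ steps, and the unsmoothed algorithm $\varepsilon=0$, left unanalysed in remark 5.5 of [3], is included.

Sections 2 to 5 describe the setting. Section 6 contains the main result (theorem 6.3) and its complete proof. Section 7, which the proof does not use, gives the three counterexamples. Section 8 lists some remaining questions.

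## 2 Notation and Known Results

Throughout, $A\subset\mathbb R^m$ and $X\subset\mathbb R^n$ are compact, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\nabla$ denotes differentiation in the parameter $a$.

**Definition 2.1** *A sequence $(x_k)$ in $X$ is a* covering *if*

$$\lim_{N\to\infty}\frac1N\sum_{j=k}^{k+N-1}\phi(x_j)=\frac1{\operatorname{vol}X}\int_X\phi(x)\,dx \tag{1}$$

*for every $k$ and every bounded, almost everywhere continuous $\phi$. It is a* uniform covering *if, for each such $\phi$, the convergence is uniform in $k$.*

These are the classical uniformly distributed and well-distributed sequences. For example, the fractional parts of $k\sqrt2$ form a uniform covering of $[0,1]$ [7]. In [3], (1) is required for every measurable $\phi$. No sequence meets that requirement, because the indicator of $\{x_0,x_1,\dots\}$ has time average 1 and integral 0. We therefore read "covering" as above.

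**Definition 2.2** *A point $a$ is a* critical point *of a function $J$ if $J(b)\ge J(a)-o(\|b-a\|)$ as $b\to a$.*

If $J$ is differentiable at $a$, this says exactly that $\nabla J(a)=0$.

## 3 Online Learning

An unknown region $\Sigma$ assigns the label $y(x)=1$ to its points and $y(x)=-1$ to all others. The learner sees $x_k\in X$ and $y_k=y(x_k)$ at time $k$. A region may be a subset of $X$ with the relative topology or, like the half spaces in [3], a subset of $\mathbb R^n$ sampled only on $X$. In either case $\partial\Sigma$ denotes the part of its boundary in $X$.

**Definition 3.1** ([3], definition 3.2) *Consider an algorithm with stepsize $\mu$ which computes its next state from the present state and sample, and whose state determines a classifier. It is an* approximate online learning algorithm *for $\Sigma$ if, for small $\mu$, there are neighbourhoods $W_\mu$ of $\partial\Sigma$, open in $X$, such that:*

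1. *from some time $K_\mu$ onwards, every point of $X\setminus W_\mu$ is classified correctly;*
2. *the sets $W_\mu$ decrease as $\mu\downarrow0$, and their intersection is $\partial\Sigma$.*

## 4 The Parametrization

**Definition 4.1** ([3], definition 4.1) *A* parametrization *of the class $C=\{\Sigma(a):a\in A\}$ is a function $f(a,x)$ which is positive in the interior of $\Sigma(a)$, zero on its boundary and negative outside it. It is twice continuously differentiable in $a$. On compact sets it is Lipschitz in $x$, and $f$, $\nabla f$ and $\nabla^2f$ are bounded.*

The true region is $\Sigma=\Sigma(a^*)$, where $a^*\in A$.

**Remark 4.1.** As usual, smoothness on the compact set $A$ means smoothness on a neighbourhood of it. Multiply $f$ by a smooth function $\chi(a)\ge0$ which has compact support in that neighbourhood and equals 1 near $A$. Nothing changes near $A$. In proofs we may therefore take $f$ to be defined on $\mathbb R^m\times X$, to vanish for $a$ outside a compact set, and to satisfy

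$$\|\nabla f\|\le M,\qquad \|\nabla^2 f\|\le M \tag{2}$$

for some $M>0$. ∎

## 5 The Algorithm and Its Cost Functions

Let $G_\varepsilon(z)=\frac2\pi\arctan(z/\varepsilon)$ for $\varepsilon>0$, and let $G_0=\operatorname{sgn}$. The main proof uses only two properties of these functions:

$$|G_\varepsilon(z)|\le1,\qquad zG_\varepsilon(z)\ge|z|-\varepsilon. \tag{3}$$

The second holds because $|z|-zG_\varepsilon(z)=\frac2\pi|z|\arctan(\varepsilon/|z|)$ for $z\neq0$.

**Algorithm 5.1** *Given $\mu>0$, $\varepsilon\ge0$ and $a_0\in A$, set*

$$a_{k+1}=a_k-\mu\,\bigl(G_\varepsilon(f(a_k,x_k))-y_k\bigr)\nabla f(a_k,x_k). \tag{4}$$

*At time $k$, give $x$ the label $1$ if $f(a_k,x)\ge0$, and $-1$ otherwise.*

A *run* is a solution of (4) which stays in $A$. This restriction is implicit in [3], where $f$ and its bounds are given only for parameters in $A$. Remark 6.2 gives two ways to guarantee it.

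Define the loss and its average by

$$\ell(a,x)=|f(a,x)|-y(x)f(a,x),\qquad J_0(a)=\lim_{N\to\infty}\frac1N\sum_{j=k}^{k+N-1}\ell(a,x_j). \tag{5}$$

This is the limiting cost (40) of [3]. Both $\ell$ and $J_0$ are nonnegative, are $2M$-Lipschitz in $a$, and vanish at $a^*$.

For $\varepsilon>0$, let $\Phi_\varepsilon(z)=\int_0^zG_\varepsilon$. The cost $J_\varepsilon(a)$ of [3] is the time average of $\Phi_\varepsilon(f(a,x))-G_\varepsilon(f(a^*,x))f(a,x)$. For a covering,

$$\nabla J_\varepsilon(a)=\frac1{\operatorname{vol}X}\int_X\bigl(G_\varepsilon(f(a,x))-G_\varepsilon(f(a^*,x))\bigr)\nabla f(a,x)\,dx. \tag{6}$$

Theorem 6.3 of [3] asserts that algorithm 5.1 satisfies definition 3.1, for sufficiently small $\mu,\varepsilon>0$, under the following assumptions.

*B1.* For some $\alpha>0$ and $K$, the average of $\nabla f(a^*,x_j)\nabla f(a^*,x_j)^\top$ over any $K$ consecutive samples is at least $\alpha I$.

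*B2.* The only zero of $\nabla J_\varepsilon$ in $A$ is $a^*$.

We use these instead.

*D1.* For each $a$ in a neighbourhood of $A$, the limit in (5) exists uniformly in $k$.

*D2.* The only critical point of $J_0$ in $A$ is $a^*$.

**Remark 5.1.** Suppose that $(x_k)$ is a uniform covering and that decision boundaries have zero volume, as remark 5.3 of [3] takes for granted. Then $\ell(a,\cdot)$ is almost everywhere continuous, so *D1* holds. Dominated convergence shows that $\nabla J_0(a)$ exists on $A$ and equals $\lim_{\varepsilon\to0}\nabla J_\varepsilon(a)$. Thus *D2* is precisely *B2* in the limit $\varepsilon=0$. The proof below does not need the boundaries to have zero volume. ∎

## 6 Analysis of the Convergence of the Algorithm

Assume *D1*, and choose the cutoff $\chi$ to be supported where *D1* holds. The cutoff multiplies $\ell$ by $\chi(a)$, so *D1* then holds on all of $\mathbb R^m$. The averages in (5) are $2M$-Lipschitz and vanish outside one compact set. Applying *D1* on arbitrarily fine finite nets of that set gives

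$$\Delta_N:=\sup_{k,\,a}\Bigl|\frac1N\sum_{j=k}^{k+N-1}\ell(a,x_j)-J_0(a)\Bigr|\longrightarrow0\qquad(N\to\infty). \tag{7}$$

We first estimate the effect of one step on the distance to an arbitrary point.

**Lemma 6.1** *For every $b\in\mathbb R^m$ and every $j$,*

$$\|a_{j+1}-b\|^2\le\|a_j-b\|^2+2\mu\Bigl[\ell(b,x_j)-\ell(a_j,x_j)+M\|b-a_j\|^2+\varepsilon+2M^2\mu\Bigr].$$

**Proof** Write $g=G_\varepsilon(f(a_j,x_j))$ and $u=(g-y_j)\nabla f(a_j,x_j)$. Then $\|u\|\le2M$ and

$$\|a_{j+1}-b\|^2=\|a_j-b\|^2+2\mu\,u^\top(b-a_j)+\mu^2\|u\|^2.$$

Taylor's formula with $|g-y_j|\le2$, followed by (3), gives

$$\begin{aligned}u^\top(b-a_j)&\le(g-y_j)\bigl(f(b,x_j)-f(a_j,x_j)\bigr)+M\|b-a_j\|^2\\&\le\ell(b,x_j)-\ell(a_j,x_j)+\varepsilon+M\|b-a_j\|^2.\end{aligned}$$

Substitution completes the proof. ∎

For the perceptron one takes $b=a^*$. Here a distant $b$ incurs the penalty $M\|b-a_j\|^2$, so we choose the point which best balances cost against penalty. This leads to the Moreau envelope

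$$V(a)=\min_{b\in\mathbb R^m}\bigl\{J_0(b)+M\|b-a\|^2\bigr\}. \tag{8}$$

The minimum is attained because $J_0$ is continuous and nonnegative. Clearly $0\le V\le J_0$, and writing $b=a+v$ shows that $V$ is $2M$-Lipschitz.

**Lemma 6.2** *Suppose $s:=2M\mu N\le1$, and let $\eta=2\Delta_N+\varepsilon+8Ms$. Then for every $k$,*

$$V(a_{k+N})\le V(a_k)-s\bigl[J_0(a_k)-V(a_k)-\eta\bigr].$$

**Proof** Let $b$ attain the minimum in (8) for $a=a_k$. Then

$$M\|b-a_k\|^2\le J_0(a_k)-J_0(b)\le2M\|b-a_k\|,$$

so $\|b-a_k\|\le2$. For $k\le j<k+N$ we have $\|a_j-a_k\|\le s$, and hence

$$\ell(a_j,x_j)\ge\ell(a_k,x_j)-2Ms,\qquad \|b-a_j\|^2\le\|b-a_k\|^2+5s.$$

Also $2M^2\mu\le Ms$. Summing lemma 6.1 over these $j$ and using (7) at $b$ and $a_k$ gives

$$\|a_{k+N}-b\|^2\le\|a_k-b\|^2+2\mu N\bigl[J_0(b)+M\|b-a_k\|^2-J_0(a_k)+\eta\bigr].$$

Multiply by $M$ and add $J_0(b)$. The left side is then at least $V(a_{k+N})$, and the right side equals $V(a_k)+s[V(a_k)-J_0(a_k)+\eta]$. ∎

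The main result now follows by compactness.

**Theorem 6.3** *Let $A$ and $X$ be compact, let $f$ be a parametrization of $C$, and let $\Sigma(a^*)$ be any region in $C$ for which D1 and D2 hold.*

1. *For every $r>0$ there are $\tau,T>0$ such that every run with $0<\mu\le\tau$ and $0\le\varepsilon\le\tau$ satisfies $\|a_k-a^*\|<r$ for all $k\ge T/\mu$.*
2. *Let $\varepsilon=\varepsilon(\mu)\ge0$ tend to zero with $\mu$, and take any run for each small $\mu$. Then algorithm 5.1 is an approximate online learning algorithm for $\Sigma(a^*)$.*

**Proof** If $V(a)=J_0(a)$, then $J_0(b)\ge J_0(a)-M\|b-a\|^2$ for all $b$, so $a$ is critical. If $V(a)=0$, the minimizer in (8) is $a$ itself, so again $V(a)=J_0(a)$. Thus *D2* gives

$$0<V<J_0\quad\text{on }A\setminus\{a^*\},\qquad V(a^*)=0.$$

By compactness there is $c>0$ such that $V>2c$ on $\{a\in A:\|a-a^*\|\ge r\}$. Likewise there is $\gamma\in(0,c]$ such that $J_0-V\ge2\gamma$ on $\{a\in A:V(a)\ge c\}$. Fix $N$ with $\Delta_N\le\gamma/4$. Then choose $\tau$ so that $s\le1$ and $\eta\le\gamma$ whenever $\mu,\varepsilon\le\tau$.

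Applying lemma 6.2 in the two cases $V(a_k)\ge c$ and $V(a_k)<c$, we obtain

$$V(a_{k+N})\le\max\{V(a_k)-s\gamma,\ 2c\}\qquad\text{whenever }a_k\in A. \tag{9}$$

By induction, $V(a_k)\le2c$ once $\lfloor k/N\rfloor s\gamma\ge\max_AV$. This proves part 1, with $T=N\tau+\max_AV/(2M\gamma)$.

For part 2, write $a_{k,\mu}$ for the run with stepsize $\mu$, and set

$$r(\mu)=\mu+\sup_{\nu\le\mu}\ \limsup_{k\to\infty}\|a_{k,\nu}-a^*\|,\qquad W_\mu=\{x\in X:|f(a^*,x)|<Mr(\mu)\}.$$

By part 1, $r(\mu)\downarrow0$ as $\mu\downarrow0$, so the open sets $W_\mu$ decrease to $\partial\Sigma(a^*)$. For all large $k$ we have $\|a_{k,\mu}-a^*\|<r(\mu)$, and then every $x\in X\setminus W_\mu$ satisfies

$$|f(a_{k,\mu},x)-f(a^*,x)|<Mr(\mu)\le|f(a^*,x)|.$$

Hence $f(a_{k,\mu},x)$ has the sign of $f(a^*,x)$, and $x$ is classified correctly. ∎

**Remark 6.1.** Until its last step, the argument of [3] concerns the recursion in which $y_k$ is replaced by the unobserved value $G_\varepsilon(f(a^*,x_k))$. For that recursion and a uniform covering, our proof works with $\varepsilon>0$ fixed and *B2* as printed. Use the loss

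$$\Phi_\varepsilon(f(a,x))-\Phi_\varepsilon(f(a^*,x))-G_\varepsilon(f(a^*,x))\bigl(f(a,x)-f(a^*,x)\bigr).$$

It is $2M$-Lipschitz in $a$, is independent of $a$ outside a compact set, and has average $J_\varepsilon(a)-J_\varepsilon(a^*)$. Convexity of $\Phi_\varepsilon$ makes it nonnegative and gives lemma 6.1 without the term $\varepsilon$. The rest is unchanged. ∎

**Remark 6.2.** If $J_0(a_0)<\min_{\partial A}J_0$, the iterates stay in $A$ automatically for small $\mu$ and $\varepsilon$. Indeed, if $L$ is a Lipschitz constant of $J_0$, then $V\ge J_0-L^2/(4M)$. By enlarging $M$ and then taking $c$ small, we can make the compact set

$$S=\{a\in A:V(a)\le\max\{V(a_0),2c\}\}$$

disjoint from $\partial A$. When $s<\operatorname{dist}(S,\partial A)$, a block of $N$ steps starting in $S$ stays in $A$, and by (9) it ends in $S$.

Alternatively, if $A$ is convex, each step may be followed by projection onto $A$. Projection increases neither the step length nor the distance to any $b\in A$. The same proof therefore applies, with $b$ restricted to $A$ in lemma 6.1, in (8) and in definition 2.2. The resulting $V$ is continuous because $A$ is compact. ∎

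## 7 Assumptions of the Theory

In this section we withdraw the three corrections one at a time. In every example $X=[-1,1]$, the iterates stay in $A$, and both *B1* and *B2* hold, the latter for every $\varepsilon>0$. Each example thus contradicts the printed theorem, with coverings understood as in definition 2.1.

### 7.1 Assumptions *B2* and *D2*

Take any uniform covering. Let $A=[-1,2]$, $a^*=0$, $x_\pm=\max\{\pm x,0\}$, and

$$h(u,x)=\bigl((u-1)^2+x_-\bigr)\bigl((u-2)^2+x_+\bigr),\qquad f(a,x)=\int_0^ah(u,x)\,du-100x.$$

On $A\times X$ we have $0\le h\le45$, and $h$ is 9-Lipschitz in $x$. Hence $f(a,\cdot)$ is strictly decreasing and has one zero $\theta(a)\in(-1,1)$. Since $f$ is strictly increasing in $a$, it parametrizes the intervals $\Sigma(a)=[-1,\theta(a)]$ one-to-one. The true region is $[-1,0]$, and *D1* holds.

For each $a$, the derivative $\nabla f(a,\cdot)=h(a,\cdot)$ is nonnegative, and is positive on $(-1,0)$ or on $(0,1)$. This gives *B1*. By (6), it also shows that $J_\varepsilon'(a)$ has the sign of $a-a^*$, which gives *B2*. The same reasoning verifies both conditions for every other target in $A$.

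Now let $\mu\le\frac14$ and $a_k\in[1,2]$.

- If $x_k\le0$, the step is nonnegative and at most $2\mu h(a_k,x_k)\le4\mu(2-a_k)\le2-a_k$.
- If $x_k>0$, the step is nonpositive and has length at most $4\mu(a_k-1)\le a_k-1$.

So a run starting in $[1,2]$ stays there, whatever the value of $\varepsilon$. The nonempty interval $(0,\theta(1)]$ is misclassified at every time. Thus *B2* cannot replace *D2*, however $\varepsilon$ is coupled to $\mu$.

### 7.2 Fixed Sigmoid Width

Let $A=[-2,2]$ and $f(a,x)=a-x$, so that the regions are half lines, and let $|a^*|<1$. For any covering, *B1* holds because $\nabla f=1$, and *B2* follows from (6). Moreover $J_0$ is convex and vanishes only at $a^*$, so *D2* holds.

Take a uniform covering and $a_0=a^*=\frac12$. By remark 6.2, the iterates stay in $A$ for all small $\mu$ and $\varepsilon$. Fix such an $\varepsilon>0$. In the mean of $G_\varepsilon(a^*-x)-y(x)$, the contribution of $[0,1]$ cancels by symmetry. The mean is therefore

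$$-\beta:=\frac12\int_{-1}^0\bigl(G_\varepsilon(\tfrac12-x)-1\bigr)\,dx<0.$$

On the other hand, (4) gives

$$\frac1K\sum_{k<K}\bigl(G_\varepsilon(a_k-x_k)-y_k\bigr)=\frac{a_0-a_K}{\mu K}\longrightarrow0.$$

Since $G_\varepsilon$ is $(1/\varepsilon)$-Lipschitz, it follows that $\limsup_k|a_k-a^*|\ge\varepsilon\beta$, independently of $\mu$. Fix $0<\rho<\min\{\varepsilon\beta,\frac12\}$. For every small $\mu$, one of the two points $a^*\pm\rho$ is misclassified infinitely often, contrary to definition 3.1.

The corresponding gap in [3] is in the estimate preceding its equation (A.28). There the sum of the errors $|y_k-G_\varepsilon(f(a^*,x_k))|$ is bounded using its equation (36), which controls only their mean.

### 7.3 Assumption *D1*

Keep $A$ and $f$ from section 7.2, and let $a_0=a^*=0$, $\varepsilon>0$ and $\mu\le\frac14$. Let $t_i$ be the fractional part of $(i+1)\sqrt2$, and put

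$$(x_{2i},x_{2i+1})=\begin{cases}(-1,\tfrac12)&\text{if }2^p\le i<2^p+p\text{ for some integer }p\ge1,\\(-t_i,t_i)&\text{otherwise.}\end{cases}$$

The exceptional pairs have density zero, so this is a covering, and *B1*, *B2* and *D2* hold.

Each pair of samples causes an upward step and then a downward step, each shorter than $2\mu$. If $a_{2i}\ge1$, the first has length at most $\mu$ and the second at least $\mu$. If $a_{2i}\le-1-2\mu$, the reverse holds. Hence $|a_k|\le1+4\mu\le2$ for all $k$.

If an exceptional pair occurs while $|a_{2i}|,|a_{2i+1}|\le\frac18$, then

$$a_{2i+2}-a_{2i}=-\mu\bigl[G_\varepsilon(1+a_{2i})-G_\varepsilon(\tfrac12-a_{2i+1})\bigr]\le-\mu\bigl[G_\varepsilon(\tfrac78)-G_\varepsilon(\tfrac58)\bigr]<0.$$

The exceptional stretches are arbitrarily long, so $|a_k|>\frac18$ infinitely often. One of the points $\pm\frac18$ is therefore misclassified infinitely often, for every such $\mu$ and $\varepsilon$.

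In [3] uniform averaging appears as assumption *A3* of an intermediate theorem, and is later said to follow from boundedness. This example shows that it has to be assumed.

## 8 Conclusions

We have proved a corrected form of the convergence theorem of [3] from two inequalities for the recursion itself. Only the loss is averaged, and the loss is Lipschitz in the parameter even when the update is discontinuous. This is why the estimates are uniform in $\varepsilon$ and need no linearization about $a^*$.

Two questions are not addressed here.

- Is there an equally short treatment of several true parameters separated by saddle points, the setting of theorem 6.4 of [3]?
- What is the sharp size of the limiting error in terms of $\mu$, $\varepsilon$, $\Delta_N$ and the growth of $J_0$ near $a^*$?

## References

[1] A. Alacaoglu and H. Lyu, "Convergence of First-Order Methods for Constrained Nonconvex Optimization with Dependent Data", arXiv:2203.15797 (2022).

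[2] K.L. Blackmore, *Nonlinear Parameter Estimation in Classification Problems*, thesis, Australian National University.

[3] K.L. Blackmore, R.C. Williamson and I.M.Y. Mareels, "Learning Nonlinearly Parametrized Decision Regions", *J. Math. Systems, Estimation, and Control* **6(1)**, 129–132 (1996). All numbering and comments here refer to the full manuscript dated June 21, 1995.

[4] J. Bolte, T. Le, E. Moulines and E. Pauwels, "Inexact Subgradient Methods for Semialgebraic Functions", arXiv:2404.19517 (2024).

[5] D. Davis and D. Drusvyatskiy, "Stochastic Subgradient Method Converges at the Rate $O(k^{-1/4})$ on Weakly Convex Functions", arXiv:1802.02988 (2018).

[6] C. Josz and L. Lai, "Global Stability of First-Order Methods for Coercive Tame Functions", arXiv:2308.00899 (2023).

[7] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, New York: Wiley, 1974.

[8] X. Li, Z. Zhu, A.M.-C. So and J.D. Lee, "Incremental Methods for Weakly Convex Optimization", arXiv:1907.11687 (2019).

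[9] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien", *Bull. Soc. Math. France* **93**, 273–299 (1965).

[10] A. Nedić and D.P. Bertsekas, "Incremental Subgradient Methods for Nondifferentiable Optimization", *SIAM J. Optimization* **12**, 109–138 (2001).

[11] A.B.J. Novikoff, "On Convergence Proofs on Perceptrons", *Proc. Symposium on the Mathematical Theory of Automata* **12**, 615–622 (1962).
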